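# Doubly Exponential Lower Bounds for Decentralized Q-Learning in Markov Teams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized Q-learning alternates exploration phases with policy updates that imitate the best reply process with inertia. Its known finite-sample guarantee allows a number of phases that is exponential in the number of joint policies. We ask whether this many phases can really be needed when all agents share one reward, and show that they can. For every discount factor, we construct Markov teams with three agents and two actions each in which the number of phases is doubly exponential in the number of states, for every fixed inertia and almost every initial policy. Three agents are necessary, since two-agent teams need only singly exponentially many phases. With $N\ge3$ agents, $S$ states and $A$ actions, the worst case is $\exp(A^{\Theta(NS)})$, and it is $\exp(A^{(1+o(1))NS})$ as $N,S\to\infty$. Thus the known guarantee has the right leading exponent. Finally, an increasing inertia, scheduled without knowledge of the game, removes one exponential in every team.

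## 1. Introduction.

In fully decentralized multi-agent reinforcement learning, an agent observes only the state and its own actions and rewards. Its environment changes whenever another agent learns. Arslan and Yüksel [3] deal with this by freezing the policies during long *exploration phases*. After each phase, an agent whose Q-function shows that it is not playing a best reply moves to one with probability $1-\lambda$, where $\lambda$ is the *inertia*. When the Q-functions are accurate, the policies follow the best reply process with inertia (BRPI) of Young [14]. This process converges in weakly acyclic games, whose main examples are *Markov teams*, the games with a common reward and a common discount factor.

Gao, Ma, Başar and Birge [7] gave a finite-sample analysis of this algorithm. Suppose there are $N$ agents, $S$ states and $A$ actions per agent. Let $L$ be the largest distance from a joint policy to the set of equilibria along strict best replies. Their Lemma 1 states that the BRPI reaches an equilibrium within $L$ phases with probability at least
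$$\hat p=\big((1-\lambda)\lambda^{N-1}A^{-S}\big)^{L},$$
and their bound on the number of phases grows with $1/\hat p$. A priori, $L$ can be comparable to the number $A^{NS}$ of joint policies, which makes the bound doubly exponential in $S$.

One might attribute this to the proof, which waits for one particular sequence of updates. In a team, every unilateral best reply improves the common value. Even uniform sampling of joint policies meets an equilibrium within $A^{NS}$ draws on average. We therefore ask: *can the double exponential actually occur in a team, and how many agents does it take?*

It occurs with three agents, and not with two. In our examples, the agents must follow an exponentially long path of improvements. At exponentially many points of the path, two agents may revise at once and lower the common value, and a third agent may then lock in the loss. The loss is repaired only at the end of the path, and the repair restarts the whole path. To reach an equilibrium, the agents must avoid this accident at every opportunity.

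### 1.1. Contributions.

- We prove a doubly exponential lower bound for the BRPI in teams with three agents and two actions (Theorem 1). The teams have descriptions of polynomial size, and all their transition probabilities are at least $1/(2S)$. The bound carries over to decentralized Q-learning with the parameters of [7] (Corollary 1). No such bound holds for two agents (Proposition 1).
- We determine the order of the double logarithm of the worst-case number of phases for all $N\ge3$ and $A\ge2$, and its leading constant as $N,S\to\infty$ (Theorem 2).
- We show that the schedule $1-\lambda_k=(k+2)^{-1/2}$ makes the number of phases polynomial in $N$, $S$, $1/(1-\gamma)$ and the inverse separation of the Q-values, where $\gamma$ is the discount factor (Theorem 3). No fixed inertia has this property.

### 1.2. Related Work.

#### 1.2.1. Decentralized Learning in Stochastic Games.

The convergence proofs of Arslan and Yüksel [3], Gao et al. [7] and, more recently, Martucci et al. [9] bound from below the probability of following one best reply path. We know of no earlier lower bound on the number of phases that matches such an argument.

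#### 1.2.2. Slow Best Reply Dynamics.

Fabrikant et al. [5] obtained exponentially long improvement paths in congestion games. Ackermann et al. [1] showed that random better and best replies in matching markets can take exponential time although short paths exist. Penna and Viennot [11] and Durand et al. [4] studied independent, possibly simultaneous, revisions in potential games. The idea behind our upper bounds, that rare revisions seldom collide, is familiar from that literature.

The closest lower bound is due to Anagnostides et al. [2]. Using induced paths in the hypercube, they show that fictitious play can take $2^{\Omega(2^N)}$ rounds in an $N$-player identical-interest game. That bound is singly exponential in the size of the payoff table, and it comes from the memory of fictitious play. Our process has no memory, and the bound in Theorem 1 is doubly exponential in a power of the size of the game. Like them, we place the agents' moves on induced subgraphs.

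#### 1.2.3. Policy Iteration.

Exponential lower bounds for policy iteration were given by Melekopoglou and Condon [10] and Fearnley [6]. Our binary counter uses the sign reversal of the Klee–Minty cube [8]. In the other direction, Ye [13] proved that policy iteration is strongly polynomial for a fixed discount factor. A central planner therefore finds an equilibrium of the teams in Theorem 1 in polynomial time.

### 1.3. Organization.

Section 2 defines the model and gives elementary upper bounds. Section 3 proves the three-agent lower bound. Section 4 treats general $N$ and $A$, and increasing inertia. Section 5 concludes. Theorems 2 and 3 are proved in Appendices A and B.

## 2. Preliminaries.

### 2.1. Markov teams.

A Markov team has $N\ge2$ agents, $S$ states, the action set $\{0,\dots,A-1\}$ for each agent, a common reward $r(s,a)\in[0,1]$, a transition kernel $P$, and a discount factor $\gamma\in(0,1)$. Let $\Pi$ be the set of deterministic stationary joint policies, so that $|\Pi|=A^{NS}$. For $\pi\in\Pi$, let $V_\pi$ be its discounted value. For a joint action $a$, put
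$$Q_\pi(s,a)=r(s,a)+\gamma\sum_{s'}P[s'\mid s,a]\,V_\pi(s').$$

A *best reply* of agent $i$ to $\pi^{-i}$ is a deterministic policy that maximizes the value at every state against $\pi^{-i}$. An agent is *satisfied* if it plays a best reply, and $\pi$ is an *equilibrium* if all agents are satisfied. As in [7], the *separation* $\bar\zeta$ is the smallest nonzero difference between two optimal Q-values of one agent at one state, over all deterministic policies of the others.

In each step of a *strict best reply path*, one unsatisfied agent moves to a best reply. Such a step lowers the value at no state. It raises the value by at least $\bar\zeta$ at any state where the old action was not optimal. Hence the length $\Lambda$ of the longest such path satisfies
$$\Lambda\le\min\Big\{|\Pi|,\ \frac{S}{(1-\gamma)\bar\zeta}\Big\}.\tag{1}$$

### 2.2. The best reply process with inertia.

In phase $k$ of the BRPI, satisfied agents keep their policies. Each unsatisfied agent independently keeps its policy with probability $\lambda\in(0,1)$, and otherwise adopts a uniformly random best reply to $\pi_k^{-i}$. Let $\tau$ be the first $k$ for which $\pi_k$ is an equilibrium. A phase in which the joint policy changes is a *move*. A move is *solo* if only one agent changes.

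**Proposition 1.** *In every Markov team and from every initial policy,*
$$\mathbb E\tau\le\frac{\Lambda}{1-\lambda}\,\lambda^{-(N-1)\Lambda}.$$
*If $N=2$, then also*
$$\mathbb E\tau\le\frac{1}{1-\lambda}\Big(2A^S+\frac1{2\lambda}\Big).$$

*Proof of Proposition 1.* If $\ell\ge1$ agents are unsatisfied, a move occurs with probability at least $1-\lambda$. Given that it occurs, it is solo with probability
$$\frac{\ell(1-\lambda)\lambda^{\ell-1}}{1-\lambda^\ell}\ge\lambda^{N-1}.\tag{2}$$
Solo moves reach an equilibrium within $\Lambda$ steps. Thus each block of $\Lambda$ moves reaches one with conditional probability at least $\lambda^{(N-1)\Lambda}$, which gives the first bound.

Let $N=2$. While both agents are unsatisfied, a solo move occurs with probability $2\lambda(1-\lambda)$ per phase. An agent that has just moved alone is satisfied, so all later moves are solo. After a solo move of agent $i$, the value is determined by $\pi^{-i}$. Since values increase, each policy of each agent is replied to at most once. Hence at most $2A^S$ moves remain. ∎

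## 3. Teams with three agents and two actions.

Throughout, let
$$q=\lambda^{14}(1-\lambda)/1024 .$$

**Theorem 1.** *For every $\gamma\in(0,1)$ and $n\ge3$, there is a Markov team with three agents, two actions per agent, $S=2n+2$ states, and all transition probabilities at least $1/(2S)$, with the following property. For all but a fraction $3\cdot2^{-n}$ of the initial joint policies, and for every $\lambda\in(0,1)$, the BRPI satisfies*
$$P[\tau\le k]\le k\exp(-q\,2^{n-3})\qquad\text{for all }k\ge0.$$
*For fixed rational $\gamma$, the rewards and transition probabilities are rationals with $\mathrm{poly}(n)$ bits.*

These teams satisfy the reachability and aperiodicity assumptions of [7] with $H=1$ and $\kappa=1/(2S)$.

Decentralized Q-learning (Algorithm 1 of [7]) is the BRPI with each best reply set replaced by an estimate. We say that it has *error* $\eta$ if in each phase, given the past, all these estimates are correct with probability at least $1-\eta$.

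**Corollary 1.** *For the teams and initial policies of Theorem 1, decentralized Q-learning with error $\eta$ satisfies*
$$P[\tau\le k]\le k\big(\eta+\exp(-q2^{n-3})\big).$$
*With the parameters prescribed by Theorem 1 of [7] for any confidence level $1-\delta\ge1/2$, the right side is at most $2k\exp(-q2^{n-3})$.*

### 3.1. Proof of Theorem 1.

We first reduce the design of a team to the design of a network of affine functions. We then show that a suitable long sequence of improvements in such a network, which we call a clock, gives a slow team. Finally we build a clock and deal with the initial policy.

**Networks.** A *network* has ordered nodes $1,\dots,\nu$. For each node $s$ and joint action $a$, it has two affine functions $f_s(a;u)$ and $g_s(a;u)$ of $u\in\mathbb R^\nu$, with integer coefficients. The function $f_s$ may depend only on $u_1,\dots,u_{s-1}$.

A *configuration* $x$ assigns a joint action $x_s$ to each node. Its *values* $u=u(x)$ are defined recursively by $u_s=f_s(x_s;u)$. A *switch* changes one agent's action at one node $s$, from $x_s$ to some $a$. It is *improving* if the pair
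$$\big(f_s(a;u),\ g_s(a;u)\big),\qquad u=u(x),$$
is lexicographically larger than the pair for $x_s$, and *worsening* if it is smaller. An agent is *settled* at $x$ if all its switches are worsening.

**Lemma 1.** *For every network and every $\gamma\in(0,1)$, there is a Markov team whose states are the nodes and one more state $*$, with the following properties. All transition probabilities are at least $1/(2(\nu+1))$, and the actions at $*$ have no effect. If agent $i$ is settled at $x$, then its best replies to $x^{-i}$ are exactly the policies that agree with $x^i$ at the nodes.*

*Proof of Lemma 1.* Let $B\ge2$ bound the sum of the absolute coefficients, including the constant term, of every $f_s(a;\cdot)$ and $g_s(a;\cdot)$. Put
$$R=\lceil32(\nu+1)B^{\nu+2}/\gamma\rceil,\qquad \varepsilon_s=R^{s-3\nu}.$$
Substitute $v_j=R^jU_j$ and expand
$$R^{-s}\big[f_s(a;v)+\varepsilon_sg_s(a;v)\big]=c_s(a)+\sum_jw_s(a,j)U_j.\tag{3}$$
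Since $f_s$ involves only earlier nodes,
$$|c_s(a)|+\sum_j|w_s(a,j)|\le\frac{2B}R\le\frac{\gamma}{2(\nu+1)}.$$
Set $c_*=w_*=0$, and define $r(s,a)=\frac12+c_s(a)$ and
$$P[j\mid s,a]=\frac1{\nu+1}+\frac{w_s(a,j)}\gamma,\qquad P[*\mid s,a]=\frac1{\nu+1}-\sum_j\frac{w_s(a,j)}\gamma .$$
This is a team with the stated transition bound.

Let $\pi$ agree with $x$ at the nodes, and take $U_j=V_\pi(j)-V_\pi(*)$. The uniform part of the kernel cancels, so $Q_\pi(s,a)-V_\pi(*)$ equals (3). In particular,
$$v_s=f_s(x_s;v)+\varepsilon_sg_s(x_s;v).$$
Let $u=u(x)$ and $W=\max\{1,\|v\|_\infty\}$. Induction on $s$ gives $|u_s|\le B^s$ and
$$|v_s-u_s|\le B\max_{j<s}|v_j-u_j|+\varepsilon_sBW\le2B\varepsilon_sW.$$
As $2B\varepsilon_\nu\le1/2$, it follows that $W\le2B^\nu$. Therefore, for every $a$,
$$|f_s(a;v)-f_s(a;u)|\le\frac{4B^{\nu+2}\varepsilon_s}R\le\frac{\varepsilon_s}8,\qquad |g_s(a;v)-g_s(a;u)|\le\frac18.$$
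So the bracket in (3) is within $\varepsilon_s/4$ of $f_s(a;u)+\varepsilon_sg_s(a;u)$. Here $f_s(a;u)$ and $g_s(a;u)$ are integers, and $\varepsilon_s|g_s(a;u)|\le1/8$. Hence a worsening switch strictly lowers $Q_\pi(s,\cdot)$.

If agent $i$ is settled, then $V_\pi$ solves its Bellman optimality equation against $\pi^{-i}$, and $x_s^i$ is the only maximizer at each node $s$. This proves the last claim. ∎

From now on we ignore the actions at $*$.

**Tracks and gates.** Two joint actions are adjacent in the *Hamming graph* if they differ for exactly one agent. We describe a node by an induced subgraph of this graph, its *track*, together with the functions $f$ on the track. Off the track we set $f=-3$ and $g=0$. All values in our clocks are at least $-2$, so leaving a track is worsening.

A *gate* is a directed edge $a\to a'$ of the track whose ends have the same function $f$, together with an affine *signal* $\varphi(u)$. The gates of a node will always form a forest, so we can choose $g$ with $g(a';u)-g(a;u)=\varphi(u)$ on every gate. If $\varphi(u)>0$, the gate is *open*: the switch $a\to a'$ is improving and its reverse is worsening. If $\varphi(u)<0$, the gate is *closed*, and the opposite holds.

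We write $b_1b_2b_3$ for the joint action in which agents 1, 2, 3 play these bits and any other agents play $0$.

**Clocks.** Consider nodes $1,\dots,n$ whose functions may also depend on an *input* $y$, treated as the value of an earlier node. Write $u(x;y)$ for their values.

**Definition 1.** A *clock with $J\ge1$ ticks* consists of such nodes, configurations $x_0,\dots,x_m$ with $x_m=x_0$, agents $i_0,\dots,i_{m-1}$, indices $0<\alpha\le\beta<m$, and affine functions $h,\psi$ of $(u_1,\dots,u_n)$ with integer coefficients. Put $h_t=h(u(x_t;2))$ and
$$Y_t=\begin{cases}\{2\},&t<\alpha,\\ \{-1,0,1,2\},&\alpha\le t\le\beta,\\ \{1\},&t>\beta.\end{cases}$$
We require the following.

- **(C1)** The configurations $x_t$ and $x_{t+1}$ differ only in the actions of $i_t$. Consecutive agents $i_t,i_{t+1}$ are distinct.
- **(C2)** For $t<m$ and every input in $Y_t$, agent $i_t$ is the only agent not settled at $x_t$. With input $1$, all agents are settled at $x_m$.
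- **(C3)** We have $h_t\ne0$ for $t\le\beta$, and $h_t<0$ for $t<\alpha$. The number $\psi(u(x_t;1))$ is negative for $\alpha\le t<m$ and positive for $t=m$.
- **(C4)** There are $J$ indices $t\in[\alpha,\beta-3]$, at mutual distances at least $3$, with $i_t=1$ and $h_t<0<\min\{h_{t+1},h_{t+2}\}$. These are the *ticks*.

A clock returns to its starting configuration provided that its input drops from $2$ to $1$ between the indices $\alpha$ and $\beta$. The next lemma lets simultaneous revisions supply this drop.

**Lemma 2.** *Let $N\ge3$. A clock with $n$ nodes and $J$ ticks yields a team with $n+2$ states and an initial policy from which $P[\tau\le k]\le ke^{-qJ}$ for all $k$ and $\lambda$.*

*Proof of Lemma 2.* Place a node $0$ before the clock, and let $y=u_0$. Its track is the cube $\{0,1\}^3$, with these values:

| $b$ | $000,\ 010,\ 001$ | $011,\ 111$ | $100$ | $110,\ 101$ |
|---|---|---|---|---|
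| $f_0(b)$ | $2$ | $1$ | $0$ | $-1$ |

Its gates are $000\to010$ and $000\to001$, both with signal $h$, and $111\to011$, with signal $\psi$. Apply Lemma 1.

Write $(t,b)$ for the configuration with the clock at $x_t$ and node $0$ at $b\in\{0,1\}^3$. The process starts at $(0,000)$. Call $(t,b)$ *legal* in the following cases:

- $t<\alpha$ and $b\in\{000,010,001\}$;
- $\alpha\le t<\beta$;
- $\beta\le t<m$ and $b=111$;
- $t=m$ and $b\in\{111,011\}$.

*Step 1: best replies.* Let $(t,b)$ be legal with $t<m$. Put $t(i)=t+1$ if $i=i_t$, and $t(i)=t$ otherwise. We claim that agent $i$'s best reply is $x^i_{t(i)}$ on the clock, together with the following action at node $0$.

- Agent 1 plays $b_2b_3$, except that it plays $0$ if $t(1)=m$.
- Agent 2 plays $1$ if $b_1=b_3=1$, or if $b_1=b_3=0$ and $h_{t(2)}>0$. Otherwise it plays $0$.
- Agent 3 follows the same rule with 2 and 3 exchanged. Any other agent plays $0$.

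Consider the configuration obtained by making this change for agent $i$ alone. In each of the three legal cases with $t<m$, its input lies in $Y_{t(i)}$. By (C1) and (C2), all of agent $i$'s switches on the clock are worsening. By the table and (C3), so are its switches at node $0$. Lemma 1 proves the claim.

Since $Y_t\cap Y_{t+1}\ne\emptyset$, conditions (C1) and (C2) imply $x_{t+1}\neq x_t$. Thus $i_t$ is unsatisfied.

The same check shows that at $(m,111)$ only agent 1 is unsatisfied, and that its move leads to $(m,011)$. There, all agents other than 2 and 3 are satisfied. Because $x_m=x_0$, agent 2 faces the same opponents' policies as at $(0,001)$, and agent 3 the same as at $(0,010)$. Both are unsatisfied, and any move leads to some $(t,b)$ with $t\le1$ and $b\in\{000,010,001\}$.

In particular, no legal configuration is an equilibrium.

*Step 2: leaving the legal set.* From $t<m$, a move increases the index by at most one. If $t<\alpha$, a bit of $b$ can change from $0$ to $1$ only in a move that brings the index to $\alpha$. If $t\ge\alpha$ and $b=111$, then $b$ stays at $111$ until the index is $m$. Together with Step 1, this shows that the process can leave the legal set only by arriving at index $\beta$ with $b\ne111$. Call this a *failure*.

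*Step 3: failures are rare.* At a legal configuration at most four agents are unsatisfied. Given that a move occurs, a specified unsatisfied agent therefore moves alone with probability at least $\lambda^3/4$. A specified unsatisfied pair is exactly the set of movers with probability at least $(1-\lambda)\lambda^2/4$.

Suppose that the index has just reached a tick $t$, with any $b$. Consider the following moves.

1. Agent 2 moves alone, and then agent 3 moves alone. Each move is skipped if its agent is satisfied. As $i_t=1$ and $h_t<0$, the index remains $t$ and node $0$ reaches $(b_1,b_1b_3,b_1b_3)$. If this is $111$, stop.
2. Agent 1 moves alone, which gives $(t+1,000)$.
3. Agents 2 and 3 move together. As $h_{t+1},h_{t+2}>0$, node $0$ reaches $011$.
4. Agent 1 moves alone. Node $0$ reaches $111$, and the index is at most $t+3$.

This sequence has probability at least $(\lambda^3/4)^4(1-\lambda)\lambda^2/4=q$. So, whatever the past, $b=111$ with probability at least $q$ when the index first reaches $t+3$. Applying this to the ticks in order, each pass through the indices fails with probability at most $(1-q)^J$.

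Each pass takes at least one phase. Hence $\tau\le k$ requires a failure in one of the first $k$ passes, and a union bound completes the proof. ∎

**Lemma 3.** *For all $N\ge3$, $A\ge2$ and $n\ge3$, there is a clock with $n$ nodes and at least $2^{n-3}$ ticks.*

*Proof of Lemma 3.* Every node has as its track the induced hexagon
$$z_0=000,\quad z_1=010,\quad z_2=011,\quad z_3=111,\quad z_4=101,\quad z_5=100.$$
Its edges, in cyclic order, belong to agents $2,3,1,2,3,1$. At node $k$, let
$$f_k(z_0)=f_k(z_1)=p_k,\quad f_k(z_5)=p_k-1,\qquad f_k(z_3)=f_k(z_4)=p_k',\quad f_k(z_2)=p'_k-1,$$
where
$$p_1=10-6y,\quad p_1'=2,\qquad p_k=u_{k-1},\quad p'_k=-u_{k-1}\quad(k\ge2).$$
The gates are $z_0\to z_1$ and $z_3\to z_4$, with signal
$$\varphi_k=1-2n(u_k+2)-2\sum_{j>k}(2-u_j).$$
The one exception is the gate $z_3\to z_4$ of node 1, whose signal is $1-2\sum_{j=1}^n(2-u_j)$.

All signals are odd, so every gate is open or closed. On integer vectors in $[-2,2]^n$, we have $\varphi_k>0$ exactly when $u_k=-2$ and $u_j=2$ for all $j>k$. On these vectors, the exceptional gate is open only at $(2,\dots,2)$.

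Let $x_0$ have every node at $z_0$, and let $y=2$. Then $u=(-2,\dots,-2)$. Whenever every node is at $z_0$ or $z_3$, we have $u\in\{-2,2\}^n$. Read $u$ as a binary number, with $-2$ as the digit $0$ and $u_1$ as the leading digit. If this number is less than $2^n-1$, let $k$ be the last index with $u_k=-2$. Three steps follow.

1. Only node $k$ stands at an open gate, and the backward edges $z_0\to z_5$ and $z_3\to z_2$ lower $f$ by $1$. Agent 2 moves node $k$ through its gate, and $u$ does not change.
2. Agent 3 advances node $k$, which raises $u_k$ from $-2$ to $1$. Now $u_j=-1$ for $j>k$, and all gates are closed because $|u_n|=1$.
3. Agent 1 advances node $k$. Now $u_k=2$, and $u_j=-2$ for $j>k$.

In each step, the stated switch is improving and every other switch is worsening. The three steps add one to the binary number.

Node 1 arrives at $z_3$ at index $\alpha=3\cdot2^{n-1}$. It is still there at $\beta=3(2^n-1)$, when $u=(2,\dots,2)$ and all later nodes are at $z_0$. While node 1 is at $z_3$, neither the values nor the comparisons defining any switch depend on $y$.

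Now let $y=1$, so that $p_1=4$. Agents $2,3,1$ in turn move node 1 to $z_4,z_5,z_0$, and the common value of all the nodes becomes $2,3,4$. Every $\varphi_k$ is negative at these constant vectors. So all other switches are worsening, and all agents are settled at the end. With $m=\beta+3$ we have $x_m=x_0$, and (C1) and (C2) hold.

Take $h=2(u_1+u_n)-7$ and $\psi=2u_1-7$. Since $u_1\le1$ before $\alpha$, and $u_1=4$ only at $m$, condition (C3) holds.

Finally, let $t=3j+2$, where $j$ is even and $2^{n-1}\le j\le2^n-4$. Then $i_t=1$ and $u_1=2$, while $u_n$ equals $1,2,2$ at the indices $t,t+1,t+2$. These $2^{n-2}-1\ge2^{n-3}$ indices are ticks. ∎

**The initial policy.** Take $N=3$, $A=2$, and the network on nodes $0,\dots,n$ given by Lemmas 2 and 3. Let $\bar x=(0,000)$, and let the integer $B$ bound the coefficients as in Lemma 1.

Place $n$ *start nodes* before this network, each with $f(a)=-(a^1+a^2+a^3)$ and $g=0$. Let $D\ge0$ be minus the sum of their values. For $0\le s\le n$, subtract
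$$3B(12B)^s\,D\cdot\mathrm{dist}(a,\bar x_s)$$
from $f_s(a)$, where $\mathrm{dist}$ is the Hamming distance. Lemma 1 now gives a team with $2n+2$ states. All coefficients have polynomially many bits, and hence so do the data of the team.

When $D=0$, the old nodes behave as before. When $D\ge1$, induction on $s$ shows that the unmodified $f_s(a)$ has absolute value at most $B(12B)^sD$ for every $a$, and that $|u_s|\le(12B)^{s+1}D$. In that case every switch away from $\bar x_s$ is worsening.

Call an agent *fresh* if it plays $1$ at some start node. If an agent other than $i$ is fresh, then by Lemma 1 agent $i$'s best reply is $0$ at the start nodes and $\bar x^i$ elsewhere. If no other agent is fresh and the others play $\bar x$, then it is $0$ at the start nodes together with the best reply found in Lemma 2.

Suppose that all three agents are initially fresh, which excludes a fraction at most $3\cdot2^{-n}$ of the policies. Fresh agents are unsatisfied. As long as one remains, every agent that has already moved plays $\bar x$ and is satisfied. When the last fresh agent moves, the process is therefore at a legal $(t,b)$ with $t\le1$, and $D=0$ from then on. Steps 2 and 3 in the proof of Lemma 2 apply with $J\ge2^{n-3}$. This proves Theorem 1. ∎

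### 3.2. Proof of Corollary 1.

Couple the algorithm with the BRPI until the first incorrect estimate. The two disagree within $k$ phases with probability at most $k\eta$, which gives the first claim.

The parameters in Theorem 1 of [7] ensure that, with probability at least $1-\tilde\delta/L$ per phase, all Q-estimates are within $\bar\zeta/8$ of the optimal Q-values (Lemmas 6 and 7 there). The algorithm accepts the actions within $\bar\zeta/4$ of the estimated maximum. On this event, these are exactly the optimal actions, so we may take $\eta=\tilde\delta/L$.

The equation defining $\tilde\delta$ in that theorem implies $1-\delta\le\hat p/(\tilde\delta+\hat p)$. Thus $\tilde\delta\le\hat p$ when $\delta\le1/2$. By Lemma 1 of [7] and our Theorem 1,
$$\eta\le\frac{\hat p}L\le\frac{P_{\rm BRPI}[\tau\le L]}L\le\exp(-q2^{n-3}).\qquad∎$$

## 4. General teams and increasing inertia.

Fix $\gamma$ and $\lambda$. Let $T(N,S,A)$ be the supremum of $\mathbb E\tau$ over all initial policies of all teams with $N$ agents, $S$ states and $A$ actions.

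The clock of Lemma 3 stores one bit per state. In Appendix A we build a clock in which each state holds a digit with $A^{N-O(1)}$ possible values. It gives the following result.

**Theorem 2.** *There is an absolute constant $C$ such that for all $N\ge3$, $S\ge5$ and $A\ge2$, with $\theta=\max\{1/4,\,N-C\}$,*
$$\frac12\exp\big(qA^{\theta(S-5)}\big)\le T(N,S,A)\le\frac{A^{NS}}{1-\lambda}\,\lambda^{-(N-1)A^{NS}}.$$
*In particular, for fixed $\lambda$ and all sufficiently large $S$, we have $\log\log T=\Theta(NS\log A)$. As $N,S\to\infty$, uniformly in $A$,*
$$T(N,S,A)=\exp\big(|\Pi|^{1+o(1)}\big).$$

Lemma 1 of [7] gives $\mathbb E\tau\le L/\hat p\le\exp(|\Pi|^{1+o(1)})$ in every weakly acyclic game. On this scale, their bound is therefore attained, and teams are already the hardest weakly acyclic games.

The second exponential comes from keeping the inertia fixed. The next result is proved in Appendix B.

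**Theorem 3.** *Let the inertia in phase $k\ge0$ be $\lambda_k=1-(k+2)^{-1/2}$. In every Markov team, from every initial policy, and for every integer $j\ge1$,*
$$P\big[\tau>(N+j)^2\Lambda^2\big]\le2e^{-j/4}.$$

By (1), with probability $1-\delta$ the process reaches an equilibrium within
$$K=O\left(\Big(N+\log\frac1\delta\Big)^2\min\Big\{|\Pi|,\ \frac S{(1-\gamma)\bar\zeta}\Big\}^2\right)$$
phases. For decentralized Q-learning with error $\eta$, the coupling of Section 3.2 adds $K\eta$ to the failure probability.

No polynomial bound of this kind holds for a fixed inertia. For rational $\gamma$, the teams of Theorem 1 have data of polynomial bit length, so $1/\bar\zeta\le2^{\mathrm{poly}(n)}$ by Cramer's rule. Yet they require $\exp(\Omega(2^n))$ phases.

## 5. Conclusions.

The doubly exponential number of phases allowed by the analysis of [7] does occur, even with a common reward, exact best replies and rapidly mixing transitions. With two agents, one solo move ends all simultaneous revisions. A third agent can create new occasions for them and preserve the losses they cause. Letting the inertia increase removes this effect in every team.

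Our lower bounds concern exact equilibria. The separation in our examples is exponentially small, which is unavoidable for a doubly exponential bound by (1) and Proposition 1. Corollary 1 is doubly exponential only when estimation errors are very rare, so it leaves open whether short, noisy phases can do better. The leading constant in $\log\log T$ for a fixed number of agents also remains open.

## Appendix A. Proof of Theorem 2.

For $M\ge3$, the *ladder* $\mathcal L_M$ consists of two paths, called rails, with $4M-1$ vertices each, joined by some rungs. The upper rail is
$$s_1,s_1',\dots,s_M,s_M',\ e_1,e_1',\dots,e_{M-1},e_{M-1}',\ e_M .$$
Each of $s_1,e_1,\dots,e_M$ is joined to the corresponding vertex of the lower rail by a path with four interior vertices. Numbering the rail from $0$, all these rungs are at even positions.

Rung $j$ is the one at $e_j$ for $1\le j<M$, and rung $0$ is the one at $e_M$. The interior vertices of rung $j$, from the top, are $b_j,c_j,c'_j,d_j$. The lower rail, the vertices $d_j$, and the interior of the rung at $s_1$ form a tree, which we call the *return tree*.

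**Lemma 4.** *If $\mathcal L_M$ is an induced subgraph of the Hamming graph, then for every $n\ge2$ there is a clock with $n$ nodes and $M^{n-2}$ ticks.*

*Proof of Lemma 4.* Every node has track $\mathcal L_M$. Relabel the agents so that the edge $s_1's_2$ belongs to agent 1. The *drive* of node $k$ is $\sigma=u_{k-1}$ for $k\ge2$, and $\sigma=2y$ for $k=1$. With $G=2M+2$, define $f$ as follows.

| Vertex | $f$ |
|---|---|
| $s_j,\ s_j'$ | $2j$ |
| $e_j,\ e'_j$ for $j<M$ | $2M$ |
| $e_M$ | $2M+1$ |
| $b_j$ | $G(2j+2-\sigma)-1$ |
| $c_j,\ c_j'$ | $G(2j+2-\sigma)$ |
| return tree | $1$ |

We give each gate by the condition under which it is open. A condition $w\ge0$ stands for the odd signal $2w+1$.

- The edges of the return tree, directed toward $s_1$, are always open. So are $s'_M\to e_1$ and $e'_j\to e_{j+1}$ for $j\le M-2$.
- The gate $e_j\to e_j'$ is open when $\sigma\ge2j+1$.
- At a node $k<n$, the gates $c_j\to c_j'$, and the gates $s_j\to s'_j$ with $j<M$, are open when $u_{k+1}\ge2G$. The gate $s_M\to s_M'$ is open when $u_{k+1}\ge2M+1$.
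- At node $n$, the gates $s_j\to s'_j$ are always open, and $c_j\to c_j'$ is open when $u_n\le0$.

A node is *at rest* if all its switches are worsening. The definitions give the following facts.

**(R)** A node at $e_M$ with drive at least $2$ is at rest. Hence, if $u_k\ge2$ and all later nodes are at $e_M$, those nodes are at rest. If in addition node $k$ is at some $c_j$, it is at rest too.

*Claim.* Fix the drive of node $k$ at $2j$, where $1\le j\le M$. Start node $k$ at $c_{j-1}$, where its value is $0$, and all later nodes at $e_M$. Then nodes $k,\dots,n$ follow a sequence of switches, called a *lap* of node $k$, with these properties.

- At each step, exactly one switch at these nodes is improving and all the others are worsening. All values lie in $[0,2G]$.
- At the end these nodes are at rest, with all later nodes at $e_M$. Node $k$ is at $c_j$ with value $2G$ if $j<M$, and at $e_M$ if $j=M$.
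- Before the last step, $u_k$ is smaller than its final value.
- The lap contains $M^{n-k}$ laps of node $n$.

We use downward induction on $k$. For $k<n$, the lap has four parts.

1. The gate in front of node $k$ is closed. Node $k+1$ has drive $0$, so it moves $e_M\to b_0\to c_0$, with values $2G-1$ and $2G$. The second step opens the gate of node $k$.
2. Node $k$ moves to $c'_{j-1}$, to $d_{j-1}$, and along the return tree to $s_1$. Until it arrives, $u_k\in\{0,1\}$ and so $u_{k+1}\in\{2G,G\}$. The later nodes are at rest by (R).
3. For $\ell=1,\dots,M$, node $k$ arrives at $s_\ell$ with node $k+1$ at $c_{\ell-1}$. By induction, node $k+1$ performs a lap with drive $2\ell$, and only the last step of that lap opens the gate at $s_\ell$. Node $k$ then moves to $s'_\ell$ and on to $s_{\ell+1}$, or to $e_1$ if $\ell=M$.
4. The later nodes are now at $e_M$, and they remain at rest by (R). At $e_\ell$ with $\ell<j$, the gate is open and $f(b_\ell)<0$, so node $k$ continues along the rail. If $j=M$, it stops at $e_M$. If $j<M$, the gate at $e_j$ is closed and $f(b_j)=2G-1$. Node $k$ then moves to $b_j$ and to $c_j$, where it is at rest by (R).

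Node $n$ makes the same walk without waiting at any gate, which is the base case. Part 3 contains $M$ laps of node $k+1$. This proves the claim.

Start with node 1 at $c_1$ and all other nodes at $e_M$. Follow the lap with $y=2$, for which $j=2$, until node 1 reaches $s_M$. While it stays there, neither the values nor the comparisons defining any switch depend on $y$. Continue as in the lap with $y=1$, for which $j=1$. This ends at rest in the starting configuration.

Delete every intermediate configuration that is entered and left by the same agent. The remaining sequence $x_0,\dots,x_m$ satisfies (C1). Let $\alpha$ and $\beta$ be the first and last remaining indices with node 1 at $s_M$. Then (C2) holds. Take
$$h=2u_n-7-2G(2M-u_1),\qquad\psi=2(u_1-2G)+1.$$
Before $\alpha$ we have $u_1\le2M-2$, so $h<0$. From $\alpha$ on, $u_1$ reaches $2G$ only at $m$. This gives (C3).

While node 1 is at $s_M$, we have $h=2u_n-7$, and node $n$ performs $M^{n-2}$ laps. In each lap it passes $s_1,s_1',s_2,s_2',s_3,s_3'$ in consecutive steps. Consecutive edges belong to different agents, since otherwise the induced subgraph $\mathcal L_M$ would contain a triangle. So the four configurations with node $n$ at $s_1',s_2,s_2',s_3$ are not deleted. The first three have $h=-3,1,1$, and agent 1 leaves the first. Each lap thus gives a tick, and (C4) holds. ∎

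**Lemma 5.** *There is an absolute constant $C$ such that $\mathcal L_M$ is an induced subgraph of the Hamming graph on $\{0,\dots,A-1\}^N$ in each of these cases:*

*(a) $N>C$ and $M=\max\{3,A^{N-C}\}$;*

*(b) $N\ge3$, $A\ge17$ and $M=\lfloor(A-1)/4\rfloor$.*

*Proof of Lemma 5.* (a) Wojciechowski [12] proved that there is an absolute constant $c>0$ such that, for all $A,d\ge2$, the Hamming graph on $\{0,\dots,A-1\}^d$ has an induced cycle of length at least $cA^{d-1}$. Choose an integer $C\ge6$ with $c2^{C-5}\ge8$. Taking $d=N-4$ gives a cycle of length at least $4M$, and hence an induced path with $4M-1$ vertices.

The other four coordinates contain the induced path $0000,1000,1100,1110,1111,0111$. The product of the two paths is an induced grid. Since no two rungs are at adjacent positions, $\mathcal L_M$ is induced in this grid.

(b) Use three coordinates and set the others to $0$. For $0\le\ell\le4M-2$, place vertex $\ell$ of the upper rail at $(\lceil\ell/2\rceil,\lfloor\ell/2\rfloor,0)$. Obtain the lower rail by adding $(2M,2M,0)$. These are induced paths with no edges between them. Give the rung at position $2p$ the interior vertices
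$$(p,p,p+1),\quad(4M,p,p+1),\quad(4M,p+2M,p+1),\quad(p+2M,p+2M,p+1).$$
They form an induced path. Vertices with different third coordinates are adjacent only if their first two coordinates agree. This happens only at the two ends of each rung. ∎

To finish, let $n=S-2$. If $N>C$, use Lemmas 4 and 5(a). If $N\le C$ and $A\ge17$, use Lemmas 4 and 5(b), where $M\ge A^{1/4}$. In the remaining case use Lemma 3, noting that $2\ge A^{1/4}$. In every case we obtain a clock with $J\ge A^{\theta(S-5)}$ ticks. By Lemma 2,
$$\mathbb E\tau=\sum_{k\ge0}P[\tau>k]\ge\sum_{k\ge0}\max\{0,\,1-ke^{-qJ}\}\ge\tfrac12e^{qJ}.$$
The upper bound follows from Proposition 1 and (1). Taking logarithms twice gives the asymptotic statements. ∎

## Appendix B. Proof of Theorem 3.

We may assume $\Lambda\ge1$. Put $k_0=(N\Lambda)^2-2$ and $k_1=((N+j)\Lambda)^2-2$. For $k\ge k_0$ we have $\lambda_k\ge1-1/(N\Lambda)$. By (2), each block of $\Lambda$ moves from phase $k_0$ on reaches an equilibrium with conditional probability at least
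$$\Big(1-\frac1{N\Lambda}\Big)^{(N-1)\Lambda}\ge\frac1e.$$
So the probability that $j\Lambda$ such moves occur without reaching an equilibrium is at most $(1-1/e)^j\le e^{-j/4}$.

Let every agent toss its revision coin in every phase, whether or not it is satisfied. In each phase $k_0\le k<k_1$, record the coin of the first unsatisfied agent, or of agent 1 if there is none. The choice of agent depends only on the past, so the recorded coins are independent, with success probabilities $(k+2)^{-1/2}$. Their sum $X$ has mean
$$\mu\ge2\big(\sqrt{k_1+2}-\sqrt{k_0+2}\big)=2j\Lambda .$$
The Chernoff bound gives $P[X<j\Lambda]\le e^{-\mu/8}\le e^{-j/4}$.

If $\tau>k_1$, then every recorded success produces a move. In that case either $X<j\Lambda$, or $j\Lambda$ moves occur without reaching an equilibrium. Hence $P[\tau>k_1]\le2e^{-j/4}$. ∎
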